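# Metric Subregularity for a Countably Piecewise Linear Mapping and the Spaces $c_0$ and $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise linear mapping between Banach spaces has a linear part, unique up to finite rank, which governs its metric subregularity at every point. We ask what remains of this when countably many pieces are allowed. Let $G$ be locally Lipschitz and countably piecewise linear on a Banach space containing neither $c_0$ nor $\ell_1$. We prove that, on the dense open set where $G$ is locally affine, any two derivatives of $G$ differ by a strictly singular operator. If $G$ is metrically subregular at one point at which its fibre is locally compact, then it is metrically subregular throughout that set. When required on all closed subspaces, each of these conclusions characterizes the spaces containing neither $c_0$ nor $\ell_1$. On $\ell_q$, $1<q<\infty$, they extend to all locally $\alpha$-Hölder countably piecewise linear mappings exactly when $\alpha>1/q$.

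*Keywords:* Countably piecewise linear mapping, metric subregularity, strictly singular operator, semi-Fredholm operator.

*2020 Mathematics Subject Classification:* 49J53, 46B03, 46B80, 47A53.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, and let $\mathcal L(X,Y)$ be the space of continuous linear operators from $X$ to $Y$. We write $B(x,\delta)$ for an open ball and $B_X$ for the closed unit ball. A mapping $G:X\to Y$ is *metrically subregular* at $x_0$ if there are $\kappa,\delta>0$ with
$$d\big(x,G^{-1}(G(x_0))\big)\le\kappa\|G(x)-G(x_0)\|\quad\forall x\in B(x_0,\delta).\tag{1}$$
It is *strongly* metrically subregular at $x_0$ if, in addition, $x_0$ is isolated in the fibre $G^{-1}(G(x_0))$. We say that the fibre is *locally compact at $x_0$* if its intersection with some closed ball centred at $x_0$ is compact.

A mapping is piecewise linear if $X$ is covered by finitely many convex polyhedra, on each of which it agrees with a continuous affine mapping. Zheng and Yang [18] split such a mapping into a linear operator and a finite dimensional piecewise linear mapping. Zheng, Sun and Tang [17] showed that closedness of the range of this operator, their L-closed range property, does not depend on the splitting. They deduced that metric subregularity at one point implies metric subregularity at all points. The underlying reason is that the pieces share one linear part, up to finite rank.

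In infinite dimensions, finitely many pieces are often too few. Consider soft thresholding on $\ell_2$, a basic mapping of sparse optimization [4]. It takes its values from countably many affine mappings. Its zero set has interior points but contains no line, and hence no nonempty convex polyhedron.

We therefore call $G:X\to Y$ *countably piecewise linear* if it is continuous and there are continuous affine mappings $A_n:X\to Y$ such that
$$X=\bigcup_{n=1}^\infty F_n,\qquad F_n:=\{x\in X:\ G(x)=A_n(x)\}.\tag{2}$$
Nothing is assumed about the shape of the sets $F_n$, and they may accumulate. By Baire's theorem, the open set $\Omega(G)$ of points near which $G$ is affine is dense. This leads to the following question.

*Do the derivatives $G'(x)$, $x\in\Omega(G)$, still have a common linear part, and does metric subregularity at one point still control $G$ far from that point?*

The answer depends on the geometry of $X$, which plays no role for finitely many pieces. Suppose that $G$ is countably piecewise linear and locally Lipschitz, and that $X$ contains no isomorphic copy of $c_0$ or $\ell_1$. This covers every reflexive $X$, and $Y$ is arbitrary. We prove the following.

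(i) $G'(x)-G'(x')$ is strictly singular for all $x,x'\in\Omega(G)$ (Theorem 3.1).

(ii) If $G$ is metrically subregular with locally compact fibre at some point of $X$, then it is so at every point of $\Omega(G)$. In that case all the operators $G'(x)$ are upper semi-Fredholm with the same index (Theorem 3.3).

Both statements fail on $c_0$ and on $\ell_1$, which yields a characterization of the spaces containing neither (Theorem 3.6). On $\ell_q$, $1<q<\infty$, both hold for Hölder exponents greater than $1/q$ and fail for the exponent $1/q$. Between Hilbert spaces, two operators occur as derivatives of one Lipschitz countably piecewise linear mapping exactly when their difference is compact (Proposition 3.7).

Statement (i) is an infinite dimensional relative of the Hadamard jump condition, by which adjacent affine pieces differ by rank one. In finite dimensions, rank-one connections can disappear when interfaces are irregular (cf. [2, 14]), whereas (i) is vacuous there.

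Our main tool, Lemma 2.5, is a boundary principle of the type that Bonic and Frampton [3] and Deville and Matheron [6] obtained for smooth mappings. Its proof adapts Erdős's argument on the rational points of Hilbert space [7]. It also uses the known device of building a compact set of subsums in a space without $c_0$ (cf. [5, Chapter V]). The closest results we know that force a copy of $c_0$ concern polyhedral norms, bump functions depending locally on finitely many coordinates, and locally finite coverings [8, 9, 10]. We know of no earlier result comparing the operators in (2) for infinitely many pieces in infinite dimensions.

## 2. Preliminaries

An operator is *strictly singular* if it is not bounded below on any infinite dimensional subspace. An operator $T\in\mathcal L(X,Y)$ is *upper semi-Fredholm* if it has closed range and finite dimensional kernel. Its index is then $\dim\ker T-\operatorname{codim}T(X)\in\mathbb Z\cup\{-\infty\}$.

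Finite products carry the maximum norm. For a closed subspace $W$ of $X$, we denote the quotient mapping by $Q_W:X\to X/W$. Sums, compositions and finite tuples of countably piecewise linear mappings are again countably piecewise linear.

The next two lemmas collect classical facts (cf. [13] and [15, Sections 1.a, 1.c, 2.c and 2.e]).

**Lemma 2.1.** (a) *Strictly singular operators form an operator ideal containing the compact operators. In particular, a finite tuple of strictly singular operators is strictly singular. Between Hilbert spaces, strictly singular operators are compact.*

(b) *If $T\in\mathcal L(X,Y)$ is not upper semi-Fredholm and $\varepsilon>0$, then $\|T|_W\|\le\varepsilon$ for some infinite dimensional closed subspace $W$.*

(c) *A strictly singular perturbation of an upper semi-Fredholm operator is upper semi-Fredholm with the same index.*

**Lemma 2.2.** *Let $W$ be a Banach space.*

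(a) (Bessaga–Pełczyński) *If $W$ contains no copy of $c_0$ and the finite subsums of a series $\sum w_k$ in $W$ form a bounded set, then the series converges unconditionally.*

(b) *If $\sum w_k$ converges unconditionally, then $\{\sum\theta_kw_k:\theta\in\{0,1\}^{\mathbb N}\}$ is compact.*

(c) (Mazur) *For each finite dimensional subspace $E\subset W$ and each $\varepsilon>0$, there is a closed subspace $W'\subset W$ of finite codimension such that $\|e\|\le(1+\varepsilon)\|e+w\|$ for all $(e,w)\in E\times W'$.*

On $\Omega(G)$, metric subregularity reduces to a linear question.

**Lemma 2.3.** *A countably piecewise linear mapping $G$ is metrically subregular at $x_0\in\Omega(G)$ if and only if $G'(x_0)$ has closed range.*

**Proof.** Put $T=G'(x_0)$, and let $G$ be affine on $B(x_0,2\delta)$. The sets $G^{-1}(G(x_0))$ and $x_0+\ker T$ both contain $x_0$ and coincide in this ball. Hence they have the same distance from each point of $B(x_0,\delta)$. By homogeneity, (1) amounts to $d(v,\ker T)\le\kappa\|Tv\|$ for all $v\in X$. This holds for some $\kappa$ exactly when $T(X)$ is closed. □

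Fix a closed subspace $W$ of $X$ and a class $\mathcal H$ of continuous mappings from $X$ into Banach spaces. For finite sets $\mathcal F\subset\mathcal H$ and $K\subset X$, and for $\delta>0$, let $N(\mathcal F,K,\delta)$ be the connected component of $0$ in the open set
$$\{v\in X:\ d(v,W)<\delta,\ \ \|h(x+v)-h(x)\|<\delta\ \ \forall (h,x)\in\mathcal F\times K\}.$$
We call $\mathcal H$ *$W$-flat* if all these components are unbounded. We call $C\subset X$ *$\mathcal H$-closed* if for each $x\notin C$ there is $h\in\mathcal H$ with $d(h(x),h(C))>0$, where $d(\cdot,\emptyset)=+\infty$. Such a set is closed.

**Lemma 2.4.** *Suppose that $W$ contains no copy of $c_0$ and that $\mathcal H$ is $W$-flat. Let $O\subset X$ be nonempty, bounded and open. Let $C_1,C_2,\dots$ be $\mathcal H$-closed sets such that each $C_n\cap O$ has empty interior. Then $\partial O\not\subset\bigcup_nC_n$.*

**Proof.** The set $D:=O\setminus\bigcup_nC_n$ is residual in $O$. Take $x_0\in D$, and put $K_0=\{x_0\}$ and $\delta_0=1$. We construct numbers $\delta_k>0$, vectors $v_k$ and finite sets
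$$K_k=K_{k-1}\cup(K_{k-1}+v_k)\subset D.$$

Given $K_{k-1}$, choose $h_{k,x}\in\mathcal H$ for $x\in K_{k-1}$, and then $0<\delta_k\le\delta_{k-1}/2$, such that
$$d\big(h_{k,x}(x),h_{k,x}(C_k)\big)>2\delta_k\quad\forall x\in K_{k-1}.\tag{3}$$
Let $\mathcal F_k=\{h_{j,x}:1\le j\le k,\ x\in K_{j-1}\}$ and $N_k=N(\mathcal F_k,K_{k-1},\delta_k)$. The set $N_k$ is open, connected and unbounded, while $M_k:=\{v:K_{k-1}+v\subset O\}$ is open and bounded. Both contain $0$, so there is $\bar v\in N_k\cap\partial M_k$. The set $K_{k-1}+\bar v$ meets $\partial O$.

By Baire's theorem, $\{v:K_{k-1}+v\subset D\}$ is dense in $M_k$. We may thus choose $v_k\in N_k$ with $\|v_k-\bar v\|<\delta_k$ and $K_{k-1}+v_k\subset D$. Then
$$d(K_k,\partial O)<\delta_k.\tag{4}$$

All finite subsums of $\sum v_k$ lie in the bounded set $O-x_0$. Take $w_k\in W$ with $\|v_k-w_k\|<\delta_k\le 2^{-k}$. By Lemma 2.2(a), $\sum w_k$ converges unconditionally, and hence so does $\sum v_k$. Therefore
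$$K_\infty:=\Big\{x_0+\sum_{k=1}^\infty\theta_kv_k:\ \theta\in\{0,1\}^{\mathbb N}\Big\}$$
is compact. It contains every $K_k$, so by (4) it contains a point $z=x_0+\sum\theta_kv_k$ of $\partial O$.

Put $z_k=x_0+\sum_{i\le k}\theta_iv_i\in K_k$. Fix $n$ and let $h=h_{n,z_{n-1}}$. For $k\ge n$ we have $h\in\mathcal F_k$ and $v_k\in N_k$, so $\|h(z_k)-h(z_{k-1})\|<\delta_k$. Summing gives $\|h(z)-h(z_{n-1})\|\le2\delta_n$. By (3), $z\notin C_n$. □

We can now prove the boundary principle. Its hypothesis says nothing about the pieces with empty interior, and this will be essential.

**Lemma 2.5.** *Let $H:X\to Y$ be countably piecewise linear, and let $V\subset X$ be bounded and open. Let $W$ be an infinite dimensional closed subspace of $X$ containing no copy of $c_0$. If $H'(x)|_W$ is strictly singular for every $x\in V\cap\Omega(H)$, then*
$$H(V)\subset\overline{H(\partial V)}.$$

**Proof.** Let $\mathcal H_1$ consist of the continuous affine mappings on $X$ whose linear parts are strictly singular on $W$. Let $\mathcal H_2\supset\mathcal H_1$ consist of the countably piecewise linear mappings that have a representation (2) with all $A_n\in\mathcal H_1$.

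*The class $\mathcal H_1$ is $W$-flat.* Let $S_1,\dots,S_m$ be linear parts of members of $\mathcal H_1$. By Lemma 2.1(a), $(S_1,\dots,S_m)$ is not bounded below on $W$. So there are $w\in W$ of arbitrarily large norm with $\max_i\|S_iw\|<\delta$. The segments $[0,w]$ lie in the component under consideration.

For a continuous affine mapping $A$, put
$$C(A,y,\varepsilon)=\{x:\|A(x)-y\|=\varepsilon\}.$$
If $A\in\mathcal H_1$, this set is $\mathcal H_1$-closed: take $h=A$. If $\varepsilon\ne\inf_x\|A(x)-y\|$, it has empty interior, because a convex function that is constant on a ball attains its minimum there.

*The class $\mathcal H_2$ is $W$-flat.* Given finite sets $\mathcal F\subset\mathcal H_2$ and $K\subset X$, and given $\delta>0$, define
$$\Phi(v)=\big(Q_Wv,\ (h(x+v)-h(x))_{(h,x)\in\mathcal F\times K}\big).$$
Then $\Phi(0)=0$, and $\Phi$ has a representation (2) by mappings $\tilde A_n\in\mathcal H_1$. Choose $\varepsilon\in(0,\delta)$ different from all the numbers $\inf_v\|\tilde A_n(v)\|$. Let $O$ be the component of $0$ in $\{v:\|\Phi(v)\|<\varepsilon\}$. Then $\|\Phi\|=\varepsilon$ on $\partial O$, and so $\partial O\subset\bigcup_nC(\tilde A_n,0,\varepsilon)$. By Lemma 2.4 for $\mathcal H_1$, the set $O$ is unbounded. Hence so is $N(\mathcal F,K,\delta)\supset O$.

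Now represent $H$ as in (2). Suppose that $y_0\in H(V)$ and $d(y_0,H(\partial V))>\varepsilon>0$. We may assume that $\varepsilon\neq\inf_x\|A_n(x)-y_0\|$ for all $n$. The set
$$O:=\{x\in V:\ \|H(x)-y_0\|<\varepsilon\}$$
is nonempty, bounded and open. Its closure misses $\partial V$, so $\|H(x)-y_0\|=\varepsilon$ on $\partial O$.

If $F_n\cap V$ has an interior point, then $A_n\in\mathcal H_1$ by hypothesis, and we put $C_n=C(A_n,y_0,\varepsilon)$. Otherwise we put $C_n=F_n$. In the second case $C_n$ is also $\mathcal H_2$-closed. Indeed, for $x\notin F_n$ take $y^*\in Y^*$ with $\langle y^*,H(x)-A_n(x)\rangle\ne0$. The real valued function $y^*\circ(H-A_n)$ belongs to $\mathcal H_2$ and vanishes on $F_n$ but not at $x$.

In both cases $C_n\cap O$ has empty interior and $F_n\cap\partial O\subset C_n$. Thus $\partial O\subset\bigcup_nC_n$, contradicting Lemma 2.4 for $\mathcal H_2$. □

## 3. Main results

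Let $1\le p<\infty$. A *lower $\ell_p$ sequence* is a bounded sequence $(z_i)$ such that
$$\Big\|\sum t_iz_i\Big\|\ge\Big(\sum|t_i|^p\Big)^{1/p}$$
for all finitely supported real sequences $(t_i)$. A Banach space contains a lower $\ell_1$ sequence exactly when it contains a copy of $\ell_1$. Hölder exponents are taken in $(0,1]$.

The first theorem shows when the linear part of a countably piecewise linear mapping is well defined modulo strictly singular operators.

**Theorem 3.1.** *Let $1\le p<\infty$, and let $G:X\to Y$ be countably piecewise linear and locally Hölder with exponent $1/p$. Let $Z$ be a closed subspace of $X$ containing neither a copy of $c_0$ nor a lower $\ell_p$ sequence. Then $(G'(x)-G'(x'))|_Z$ is strictly singular for all $x,x'\in\Omega(G)$.*

**Proof.** Write $S\sim T$ if $(S-T)|_Z$ is strictly singular. This is an equivalence relation on $\mathcal L(X,Y)$. Suppose that the conclusion fails. We shall locate an interface between two equivalence classes and build a lower $\ell_p$ sequence near it.

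*Step 1: the interface.* Let $\Sigma$ be the set of points each of whose neighbourhoods contains two points of $\Omega(G)$ with inequivalent derivatives. It is closed. Since $\Omega(G)$ is dense, each $x\notin\Sigma$ determines a unique class $\chi(x)$ containing $G'(x')$ for all $x'\in\Omega(G)$ near $x$. The function $\chi$ is locally constant on $X\setminus\Sigma$ and is not constant. As $X$ is connected, $\Sigma\ne\emptyset$.

By Baire's theorem in $\Sigma$, there are $n$ and an open ball $B_0$ centred in $\Sigma$ such that $\Sigma\cap B_0\subset F_n$. Replacing $G$ by $G-A_n$ changes neither $\Omega(G)$ nor $\Sigma$. After doing so and shrinking $B_0$, we have $G=0$ on $\Sigma\cap B_0$ and, for some $L>0$,
$$\|G(x)-G(x')\|\le L\|x-x'\|^{1/p}\quad\forall x,x'\in B_0.\tag{5}$$

Take $x_1,x_2\in B_0\cap\Omega(G)$ with inequivalent derivatives, labelled so that $T:=G'(x_1)\not\sim0$. There are an infinite dimensional closed subspace $W\subset Z$ and $\mu>0$ with $\|Tw\|\ge\mu\|w\|$ for all $w\in W$. Put
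$$U:=\{x\in B_0:\ G(x)\neq0,\ T\in\chi(x)\}.$$
This makes sense because $G=0$ on $\Sigma\cap B_0$. Since $\chi$ is locally constant,
$$U\text{ is open, and is relatively closed in }\{x\in B_0:G(x)\ne0\}.\tag{6}$$

The set $U$ contains points near $x_1$, because $T\neq0$. The open set $E:=B_0\setminus\overline U$ contains $x_2$. Since $B_0$ is connected, there is $z\in B_0\cap\overline U\cap\overline E$. Fix $r\in(0,1]$ with $B(z,7r)\subset B_0$, and put
$$\gamma:=\min\{1,(\mu/(4L))^p\}.$$

*Step 2: a common direction leading deep into $U$.* Let $K\subset U\cap B(z,5r)$ and $\Lambda\subset[-r,r]$ be finite, and let $W'$ be an infinite dimensional closed subspace of $W$. We claim that there is a unit vector $w\in W'$ with
$$x+sw+\gamma|s|^pB_X\subset U\quad\forall(x,s)\in K\times\Lambda.\tag{7}$$
For any $w\in B_X$, the sets on the left lie in $B(z,7r)\subset B_0$. The case $s=0$ is trivial, so assume $0\notin\Lambda$.

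For $x\in K$ take a unit functional $y_x^*$ with $\langle y_x^*,G(x)\rangle=\|G(x)\|$. Define
$$V:=\{v\in X:\ \|v\|<1,\ \ x+sv\in U\ \ \forall(x,s)\in K\times\Lambda\},$$
$$H(v):=\Big(Q_{W'}v,\ \big(\langle y_x^*,Tv\rangle\big)_{x\in K},\ \big(G(x+sv)-G(x)-sTv\big)_{(x,s)\in K\times\Lambda}\Big).$$
Then $V$ is a bounded open neighbourhood of $0$, $H$ is countably piecewise linear, and $H(0)=0$.

For $v$ in a dense open subset of $V$, all the points $x+sv$ lie in $U\cap\Omega(G)$. For such $v$ we have $G'(x+sv)\sim T$, so $H'(v)|_{W'}$ is strictly singular. Since $H'$ is locally constant on $\Omega(H)$, the same holds for all $v\in V\cap\Omega(H)$. Lemma 2.5 therefore provides $v_k\in\partial V$ with $H(v_k)\to0$.

It follows that $\langle y_x^*,G(x+sv_k)\rangle\to\|G(x)\|>0$. Since $x+sv_k\in B_0\cap\overline U$, (6) gives $x+sv_k\in U$ for all $(x,s)\in K\times\Lambda$ and all large $k$. As $v_k\in\overline V\setminus V$, this forces $\|v_k\|=1$ for large $k$.

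Because $Q_{W'}v_k\to0$, there are unit vectors $v_k'\in W'$ with $\|v_k-v'_k\|\to0$. In particular $\liminf_k\|Tv_k\|\ge\mu$. Hence
$$\liminf_{k\to\infty}\|G(x+sv_k)\|\ge\max\{\|G(x)\|,\ \mu|s|-\|G(x)\|\}\ge\mu|s|/2.$$
By (5), for large $k$ the mapping $G$ has no zero in the convex set
$$B_0\cap\Big(x+sv_k+\big(\mu|s|/(3L)\big)^pB_X\Big).$$
This set meets $U$, so by (6) it lies in $U$. Since $\gamma<(\mu/(3L))^p$, it contains $x+sv_k'+\gamma|s|^pB_X$ for large $k$. Thus (7) holds with $w=v_k'$ for $k$ large enough.

*Step 3: the lower $\ell_p$ sequence.* Choose $u\in U$ and $u'\in E$ in $B(z,\gamma r^p/2)$, and put $e=u'-u$. Then $\|e\|\le\gamma r^p\le r$. Take $\sigma>0$ with $B(u',\sigma)\cap U=\emptyset$, and take $\eta\in(0,1)$ with $(1+p)r\eta\le\sigma/2$. Let
$$\Lambda_i:=[-1,1]\cap2^{-i}\eta\,\mathbb Z\qquad(i\in\mathbb N).$$

Once $w_1,\dots,w_k$ have been chosen, call $a=(a_1,\dots,a_k)\in\Lambda_1\times\dots\times\Lambda_k$ *admissible* if $\sum|a_i|^p\le1$ and $\|\sum_{i\le j}a_iw_i\|\le3$ for all $j\le k$. For admissible $a$ put
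$$x_a:=u+r\sum_{i=1}^ka_iw_i+\Big(\sum_{i=1}^k|a_i|^p\Big)e\ \in B(z,5r).$$
The empty tuple is admissible and gives the point $u$. We choose unit vectors $w_k\in W$ inductively so that
$$x_a\in U\quad\text{for every admissible }a.\tag{8}$$

Fix $\varepsilon_k>0$ with $\prod(1+\varepsilon_k)\le2$. Given $w_1,\dots,w_{k-1}$, let $W'$ be provided by Lemma 2.2(c) for their span and $\varepsilon_k$. Let $w_k\in W'$ be provided by Step 2 for
$$K=\{x_a:\ a\text{ admissible of length }k-1\},\qquad\Lambda=r\Lambda_k.$$
If $(a,a_k)$ is admissible, then so is $a$, and
$$x_{(a,a_k)}=x_a+ra_kw_k+|a_k|^pe\in x_a+ra_kw_k+\gamma|ra_k|^pB_X\subset U.$$
This gives (8). The choice of the subspaces $W'$ also gives
$$\Big\|\sum_{i\le j}t_iw_i\Big\|\le2\Big\|\sum_{i\le k}t_iw_i\Big\|\qquad(j\le k,\ t_i\in\mathbb R).\tag{9}$$

Now let $\sum_{i\le k}|t_i|^p=1$, and suppose that $\|\sum t_iw_i\|\le1$. Round each $t_i$ towards zero to a point $a_i\in\Lambda_i$. Then
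$$\sum|t_i-a_i|\le\eta,\qquad0\le1-\sum|a_i|^p\le p\eta.$$
By (9), $a$ is admissible. By (8) and the choice of $\sigma$,
$$\sigma\le\|x_a-u'\|=\Big\|r\sum a_iw_i-\Big(1-\sum|a_i|^p\Big)e\Big\|\le r\Big\|\sum t_iw_i\Big\|+(1+p)r\eta.$$
Consequently $\|\sum t_iw_i\|\ge\min\{1,\sigma/(2r)\}$ whenever $\sum|t_i|^p=1$. A multiple of $(w_i)$ is therefore a lower $\ell_p$ sequence in $Z$, contrary to the hypothesis. □

We say that a countably piecewise linear mapping $G:X\to Y$ satisfies **condition (H)** if the hypotheses of Theorem 3.1 hold with $Z=X$ for some $p\in[1,\infty)$.

**Remark 3.2.** Condition (H) holds in each of the following cases.

(a) $G$ is locally Lipschitz, and $X$ contains neither $c_0$ nor $\ell_1$.

(b) $G$ is locally Hölder with exponent $\alpha>1/q$, and either $X$ has type $q\in(1,2]$ or $X=\ell_q$ with $1<q<\infty$. For a Hilbert space $X$, it suffices that $\alpha>1/2$.

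For (a), take $p=1$. For (b), note that $X$ contains no copy of $c_0$, and suppose that $(z_i)$ is a lower $\ell_p$ sequence with $p=1/\alpha<q$. If $X$ has type $q$, averaging $\|\sum_{i\le n}\pm z_i\|$ over signs gives $n^{1/p}\le Cn^{1/q}$ for all $n$, which is impossible. If $X=\ell_q$, pass to a weakly convergent subsequence. The differences $z_{2i}-z_{2i-1}$ then form a weakly null lower $\ell_p$ sequence. They have a subsequence equivalent to the unit vector basis of $\ell_q$, and the same contradiction follows. □

The next theorem is a counterpart of [17, Theorem 3.3]. The point $x_0$ in (iii) and (iv) need not belong to $\Omega(G)$.

**Theorem 3.3.** *Let $G:X\to Y$ be a countably piecewise linear mapping satisfying* (H). *The following are equivalent.*

(i) *$G'(x)$ is upper semi-Fredholm for some $x\in\Omega(G)$.*

(ii) *$G$ is metrically subregular with locally compact fibre at every point of $\Omega(G)$.*

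(iii) *$G$ is metrically subregular with locally compact fibre at some point $x_0\in X$.*

(iv) *There are a bounded open set $V$, a point $x_0\in V$ and an operator $J\in\mathcal L(X,\mathbb R^m)$, for some $m$, such that*
$$\inf_{x\in\partial V}\big(\|G(x)-G(x_0)\|+\|J(x-x_0)\|\big)>0.$$

*In this case all the operators $G'(x)$, $x\in\Omega(G)$, are upper semi-Fredholm and have the same index.*

**Proof.** We may assume $X\ne\{0\}$. If (i) holds, the last assertion follows from Theorem 3.1 and Lemma 2.1(c). Near $x\in\Omega(G)$ the fibre coincides with $x+\ker G'(x)$, so Lemma 2.3 gives (ii). Since $\Omega(G)\ne\emptyset$, (ii) implies (iii).

Assume (iii). Take $\kappa,\delta$ such that (1) holds and
$$M:=\big(G^{-1}(G(x_0))-x_0\big)\cap\delta B_X$$
is compact. Put $r=\delta/2$ and $V=B(x_0,r)$. Let $\{u_1,\dots,u_m\}$ be an $r/8$-net of $M$. Take unit functionals $x_j^*$ with $\langle x_j^*,u_j\rangle=\|u_j\|$, and let $J=(x_1^*,\dots,x_m^*)$. If $\|v\|=r$ and $\|Jv\|\le r/4$, then
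$$\|v-u_j\|\ge\max\{\|u_j\|-r/4,\ r-\|u_j\|\}\ge3r/8\qquad(j=1,\dots,m).$$
Hence $d(v,M)\ge r/4$. Points outside $\delta B_X$ are at distance at least $r$ from $v$. Thus (1) gives $\|G(x_0+v)-G(x_0)\|\ge r/(4\kappa)$, and (iv) follows.

Assume (iv). Let $\beta>0$ be the infimum, and let $V\subset B(x_0,\rho)$. Suppose that $T:=G'(\bar x)$ is not upper semi-Fredholm for some $\bar x\in\Omega(G)$. By Lemma 2.1(b), there is an infinite dimensional closed subspace $W$ with $\|T|_W\|\le\beta/(2\rho)$. Intersecting with $\ker J$, we may assume $J|_W=0$. By Theorem 3.1, the mapping
$$H(x):=\big(Q_W(x-x_0),\ G(x)-G(x_0)-T(x-x_0)\big)$$
satisfies the hypotheses of Lemma 2.5. So there are $x_k\in\partial V$ with $H(x_k)\to H(x_0)=0$. Take $w_k\in W$ with $x_k-x_0-w_k\to0$. Then
$$\beta\le\limsup_{k\to\infty}\big(\|G(x_k)-G(x_0)\|+\|J(x_k-x_0)\|\big)=\limsup_{k\to\infty}\|Tw_k\|\le\beta/2.$$
This contradiction proves (i). □

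Taking $J=0$ and a large or small ball $V$ in (iv), we obtain the following corollary, which may be compared with [17, Corollary 3.5].

**Corollary 3.4.** *Let $G$ be countably piecewise linear and satisfy* (H). *Suppose that $\|G(x)\|\to\infty$ as $\|x\|\to\infty$, or that $\|x-x_0\|^\theta\le\kappa\|G(x)-G(x_0)\|$ near some point $x_0$ for some $\theta,\kappa>0$. Then $G$ is metrically subregular at every point of $\Omega(G)$.*

We turn to the sharpness of the hypotheses. The examples use familiar coordinate truncations (see [12] for related retractions) and a piecewise linear version of the Mazur map [16].

**Proposition 3.5.** *Let $X=c_0$ or $X=\ell_p$, $1\le p<\infty$. There is a countably piecewise linear mapping $R:X\to X$ that is the identity on one nonempty open set and constant on another. It is Lipschitz if $X=c_0$ or $X=\ell_1$, and it is Hölder with exponent $1/p$ on bounded sets if $X=\ell_p$.*

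*Moreover, with $D(x):=(2^{-n}x_n)_n$, the mapping $R+D$ is strongly metrically subregular at every point of the first open set, and metrically subregular at no point of the second.*

**Proof.** For $t\ge0$ write $[s]_t=\max\{-t,\min\{s,t\}\}$, and write $s^+=\max\{s,0\}$.

On $c_0$, let $R(x)=([x_n]_{x_1^+})_n$. This mapping is $1$-Lipschitz and vanishes when $x_1\le0$. If $x_1>0$, then $R(x)$ is obtained from $x$ by replacing finitely many coordinates by $\pm x_1$. So $R$ is countably piecewise linear. It is the identity on $\{x:x_1>\sup_{n\ge2}|x_n|\}$.

On $\ell_1$, let $R_1(x)=([x_n]_{t_n(x)})_n$, where $t_n(x)=(1-\sum_{i<n}|x_i|)^+$. Then $R_1(x)=x$ if $\|x\|_1\le1$. Otherwise
$$R_1(x)=\Big(x_1,\dots,x_{n-1},\ \operatorname{sgn}(x_n)\Big(1-\sum_{i<n}|x_i|\Big),\ 0,0,\dots\Big),\tag{10}$$
where $n$ is the first index with $\sum_{i\le n}|x_i|>1$. On the span of the first $N$ unit vectors, $R_1$ is continuous and has finitely many affine pieces, with linear parts of norm at most $2$. Hence it is $2$-Lipschitz there. Since $R_1$ commutes with the projections onto these spans, it is $2$-Lipschitz on $\ell_1$.

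For general $p$, let $\psi:\mathbb R\to\mathbb R$ be the odd function that satisfies $\psi(2^k)=2^{kp}$ and is affine on $[2^k,2^{k+1}]$ for every $k\in\mathbb Z$. Both $\psi$ and $\psi^{-1}$ are countably piecewise linear. On $[0,\infty)$, the function $\psi$ is convex and hence superadditive. It satisfies $s^p\le\psi(s)\le(2s)^p$, and its slope at $s>0$ is at most $p(2s)^{p-1}$. It follows that
$$2^{1-p}|s-t|^p\le|\psi(s)-\psi(t)|\le p2^{p-1}(|s|+|t|)^{p-1}|s-t|\quad\forall s,t\in\mathbb R.\tag{11}$$

Thus $\Psi(x):=(\psi(x_n))_n$ is a bijection from $\ell_p$ onto $\ell_1$. Put $R=\Psi^{-1}\circ R_1\circ\Psi$. By (11) and Hölder's inequality,
$$\|R(x)-R(y)\|_p^p\le2^p\|\Psi(x)-\Psi(y)\|_1\le p4^p(\|x\|_p+\|y\|_p)^{p-1}\|x-y\|_p.$$
By (10), $R(x)$ equals either $x$ or, for some $n$,
$$\Big(x_1,\dots,x_{n-1},\ \pm\psi^{-1}\Big(1-\sum_{i<n}|\psi(x_i)|\Big),\ 0,0,\dots\Big).$$
So $R$ is countably piecewise linear. It is the identity on $B(0,1/2)$ and equals $(1,0,0,\dots)$ on $\{x:x_1>1\}$.

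In all cases, the derivative of $R+D$ is the isomorphism $I+D$ on the first open set and is $D$ on the second. The range of $D$ is not closed, so Lemma 2.3 gives the last assertion. □

By Remark 3.2 and Proposition 3.5, on $\ell_q$ with $1<q<\infty$ the conclusions of Theorem 3.1 (with $Z=X$) and of Theorem 3.3 hold for all locally $\alpha$-Hölder countably piecewise linear mappings if and only if $\alpha>1/q$. In the Lipschitz case we obtain a characterization of the underlying spaces.

**Theorem 3.6.** *For a Banach space $X$, the following are equivalent.*

(i) *$X$ contains neither $c_0$ nor $\ell_1$.*

(ii) *For every closed subspace $Z\subset X$, every Banach space $Y$ and every locally Lipschitz countably piecewise linear $G:Z\to Y$, the derivatives of $G$ on $\Omega(G)$ differ by strictly singular operators.*

(iii) *For every closed subspace $Z\subset X$, every Lipschitz countably piecewise linear $G:Z\to Z$ that is strongly metrically subregular at one point is metrically subregular on a dense subset of $Z$.*

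*If $X$ has an unconditional basis, then these statements are equivalent to reflexivity of $X$, and it suffices to take $Z=X$ in* (ii) *and* (iii).

**Proof.** Property (i) passes to closed subspaces, so it implies (ii) and (iii) by Theorems 3.1 and 3.3. If (i) fails, take $Z$ isomorphic to $c_0$ or $\ell_1$ and transfer $R+D$ to $Z$. The resulting mapping $G$ violates both (ii) and (iii).

Reflexive spaces satisfy (i). If $X$ has an unconditional basis and is not reflexive, then by James's theorems $X=Z\oplus Z'$ with $Z$ isomorphic to $c_0$ or $\ell_1$ (see [1, Section 3.3]). The mapping $G\oplus I_{Z'}$ then violates (ii) and (iii) on $X$ itself. □

Between Hilbert spaces we can say exactly which pairs of derivatives occur. Metric regularity at one point also has a global consequence there. Recall that $G$ is *metrically regular* at $x_0$ if, for some $\kappa>0$, one has $d(x,G^{-1}(y))\le\kappa\|y-G(x)\|$ for all $(x,y)$ near $(x_0,G(x_0))$.

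**Proposition 3.7.** *Let $X$ and $Y$ be Hilbert spaces, and let $1/2<\alpha\le1$.*

(a) *Two operators $S,T\in\mathcal L(X,Y)$ are values of $G'$ on $\Omega(G)$ for one locally $\alpha$-Hölder countably piecewise linear mapping $G$ if and only if $S-T$ is compact. In that case $G$ can be taken Lipschitz.*

(b) *If a locally $\alpha$-Hölder countably piecewise linear mapping $G:X\to Y$ is metrically regular at some point, then it is metrically subregular at every point of $\Omega(G)$.*

**Proof.** (a) Necessity follows from Theorem 3.1, Remark 3.2 and Lemma 2.1(a).

Conversely, let $A:=S-T$ be compact and nonzero. Grouping its singular values dyadically gives mutually orthogonal finite dimensional subspaces $E_j$, with orthogonal projections $P_j$, such that $A=\sum_jAP_j$ and $\sum_j\|AP_j\|<\infty$. Choose polytopes $C_j$ with $B_{E_j}\subset C_j\subset2B_{E_j}$. For $t\ge0$ and $y\in E_j$, let $\pi_j(t,y)$ be the point of $tC_j$ nearest to $y$.

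The projection $\pi_j(1,\cdot)$ has finitely many affine pieces, and $\pi_j(t,y)=t\pi_j(1,y/t)$ for $t>0$. Hence $\pi_j$ takes its values from finitely many linear functions of $(t,y)$.

The mapping $\pi_j$ is $1$-Lipschitz in $y$, and we claim that it is $2$-Lipschitz in $t$. Write $\pi_j(t,y)=tu$ and $\pi_j(s,y)=sw$, where $s,t>0$ and $u,w\in C_j$. Adding the two variational inequalities gives $\langle tu-sw,u-w\rangle\le0$. Therefore
$$\|tu-sw\|^2\le(t-s)\langle tu-sw,w\rangle\le2|t-s|\,\|tu-sw\|.$$
The case $st=0$ is immediate.

Fix a unit vector $e\in X$, put $t(x)=(1+\langle e,x\rangle)^+$, and define
$$G(x):=Tx+\sum_jA\,\pi_j(t(x),P_jx).$$
The series converges and $G$ is Lipschitz, because $\sum_j\|AP_j\|<\infty$. If $t(x)=0$, then $G(x)=Tx$. If $t(x)>0$, then $\pi_j(t(x),P_jx)=P_jx$ for all but finitely many $j$, because $P_jx\to0$. Thus $G$ is countably piecewise linear. Finally, $G=S$ on $B(0,1/2)$ and $G=T$ on $\{x:\langle e,x\rangle<-1\}$.

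(b) Metric regularity persists at nearby points, so it holds at some $x_1\in\Omega(G)$. Then $G$ maps neighbourhoods of $x_1$ onto neighbourhoods of $G(x_1)$, and $G'(x_1)$ is surjective. By (a), each $G'(x)$ is a compact perturbation of a surjection and so has closed range (cf. [11]). Now apply Lemma 2.3. □

**Remark 3.8.** Three further features of the results cannot be improved.

(a) In Theorem 3.1, "strictly singular" cannot be replaced by "compact". Compose the inclusion $\ell_2\to c_0$ with the mapping $R$ on $c_0$. The result is Lipschitz and countably piecewise linear, and both $0$ and the noncompact inclusion are among its derivatives.

(b) In Theorem 3.3(ii), $\Omega(G)$ cannot be replaced by $X$. The function $\psi$ with $p=2$ is locally Lipschitz on $\mathbb R$ and satisfies (i), but it is not metrically subregular at $0$.

(c) Without the condition on the fibre, metric subregularity does not propagate. Proposition 3.7(a) gives a Lipschitz countably piecewise linear mapping on $\ell_2$ that equals $0$ on one open set and $D$ on another. It is metrically subregular at every point of the first set and at no point of the second.

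By [17, Theorem 3.3], neither (b) nor (c) can occur for a piecewise linear mapping with finitely many pieces. □
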